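\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\title{Loop Goals and Loop Answers Characterize Termination\\
of General Logic Programs with Tabling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the infinite tabled evaluations of a finite general logic
program on a concrete atomic query. Without tabling, Shen, You, Yuan, Shen
and Yang characterized infinite derivations by infinite chains of loop goals.
With tabling, an evaluation can be infinite although all its derivations are
finite. We introduce loop answers and prove that an evaluation is infinite if
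and only if it contains an infinite chain of untabled loop goals, of strictly
growing tabled loop goals, or of strictly growing answers in a single table,
each derived from the preceding one. This holds for every set of tabled
predicates, selection rule and scheduling, and the earlier theorem is the case
in which nothing is tabled. For a class of strictly monotone programs with
ground inputs, under fair left-most variant tabling, a single growing pair of
tabled calls or of answers is necessary and sufficient for non-termination.
Termination is therefore decidable for programs known to be in that class.
\end{abstract}

\section{Introduction}

A query to a logic program is of limited use unless its evaluation comes to an
end, and recursion makes it easy to write programs for which it does not.
Since termination is undecidable, much effort has gone into conditions that
explain it and help to detect its failure. De Schreye and Decorte \cite{DD94}
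survey the classical work.

Many of these conditions are {\em static}. Apt and Pedreschi \cite{AP93}
characterized termination under Prolog's selection rule by level mappings and
models. Decorte et al.\ \cite{DDLMS98} and Verbaeten, De Schreye and Sagonas
\cite{VDS01} developed level mappings for positive programs with tabling.
Shen, You, Yuan, Shen and Yang \cite{SYYSY03} gave a {\em dynamic} condition,
which refers to the evaluation itself. Their principal result
\cite[Theorem 3.5]{SYYSY03} says that a generalized SLDNF-derivation is
infinite exactly when it contains an infinite chain of {\em loop goals}, that
is, of selected subgoals each of which is an ancestor of the next and is
embedded in it. Shen, De Schreye and Voets \cite{SDV09} took this approach on
to moded queries and termination prediction. Both papers concern evaluation
without tabling, and \cite{SYYSY03} names general logic programs with tabling
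as the next case to treat.

That case has a difficulty of its own. An SLDNF-tree is finitely branching, so
it is infinite only if it has an infinite derivation. Under tabling, one
subgoal may receive infinitely many answers, and an infinite evaluation need
not contain an infinite derivation. Calls and answers also cannot be studied
separately. Answers create new tables, and these tables produce further
answers for the old ones. We shall see a program in which every infinite
sequence of answers, each used to derive the next, passes through infinitely
many tables.

We show that the cause of non-termination can nevertheless always be found on
one derivation or in one table. Section 2 defines generalized SLG-forests,
which describe the evaluation of an atomic query to a finite general logic
program under any set of tabled predicates, any selection rule and any
scheduling. Section 3 introduces {\em loop answers} and proves the principal
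result (Theorem \ref{main}): such a forest is infinite if and only if it
contains an infinite chain of loop goals or of loop answers. Chains of tabled
calls and chains of answers can be taken to grow strictly. The theorem of
\cite{SYYSY03} is the special case with no tabled predicate. Section 4 derives
a characterization of termination, and a characterization of unbounded term
size for positive programs run without tabling. It also proves that a chain of
length two is an exact test for strictly monotone programs with ground inputs,
under fair left-most variant tabling. Section 5 discusses related work, and
Section 6 concludes.

\subsection{Preliminaries}

We follow the terminology of Lloyd \cite{Ld87}. A {\em general logic program}
$P$ is a finite set of clauses $A\leftarrow L_1,\dots,L_n$, where $A$ is an
atom and each $L_i$ is an atom or a negated atom. It is {\em positive} if no
negation occurs. A {\em top goal} is $\leftarrow A_0$ for an atom $A_0$, which
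may contain variables. All terms and atoms are built from variables and the
finitely many symbols of $P$ and $A_0$. The {\em size} $|A|$ counts the
occurrences of function symbols, constants and variables in $A$. Up to
renaming, there are finitely many atoms of each size. If $\theta$ is a
computed answer substitution for $\leftarrow A$, we call $A\theta$ a
{\em computed instance} of $A$.

An arbitrary set of predicate symbols is declared {\em tabled}, and an atom is
tabled if its predicate symbol is. In examples, a natural number $k$ stands
for the term $s^k(0)$.

We use K\"onig's Lemma in the following form. If infinitely many vertices of a
directed graph are reachable from a vertex $v$, and every vertex has finitely
many successors, then an infinite path without repeated vertices starts at
$v$.

\section{Generalized SLG-Forests}

In this section we combine the generalized SLDNF-trees of \cite{SYYSY03} with
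the forests used to describe tabling \cite{TS86,CW96,VDS01}. We specify which
steps may be taken and leave open which of them are taken, so that the results
do not depend on a control strategy.

\begin{definition}[Tables]
A {\em table} is a tree whose nodes are labeled by clauses. Its root is
labeled $A\leftarrow A$ for an atom $A$, the {\em call} of the table. A node
with a nonempty body has one {\em selected} body literal, chosen arbitrarily
when the node is created. The {\em branch} of a node is the path to it from
the root, both ends included. The word {\em root} always means the root of a
table.
\end{definition}

\begin{definition}[Generalized SLG-forests]\label{forest}
An {\em evaluation} of $P\cup\{\leftarrow A_0\}$ starts with a table that
consists of the root $N_0: A_0\leftarrow A_0$. It performs a finite or
infinite sequence of the following steps, each at a node $N$ with selected
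literal $L$.
\begin{enumerate}
\item {\em Resolution.} Here $L$ is an atom, and $L$ is untabled or $N$ is a
root. Add as a child of $N$ its resolvent on $L$ with a renamed clause of $P$.
Each clause is used at most once at $N$.

\item {\em Call.} Here $L$ is $A$ or $\neg A$ with $A$ tabled, and $N$ is not
a root. Choose an atom $A'$ of which $A$ is an instance. If no table has a
variant of $A'$ as its call, create a table with call $A'$. Add a {\em link}
from $N$ to the root of the table for $A'$. This is done at most once at $N$.

\item {\em Return.} Here $L$ is an atom and $N$ is linked to a table $T$. Add
as a child of $N$ its resolvent on $L$ with the renamed label of an answer $M$
of $T$. We call $M$ the {\em premise} of this child. Each answer is returned
to $N$ at most twice.

\item {\em Negation.} Here $L=\neg A$. Either add the child of $N$ obtained by
deleting $L$, or, if $A$ is untabled, add a child $A\leftarrow A$ by a
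{\em dotted} edge. Each of these is done at most once at $N$.
\end{enumerate}
A new node with an empty body and no dotted edge on its branch may be recorded
as an {\em answer} of its table, provided that its head is not a variant of
the head of an earlier answer of that table. All the tables and links produced
form the {\em generalized SLG-forest} of the evaluation, or its {\em forest}
for short.
\end{definition}

Every step adds a node or a link, and at most one link leaves a node. So an
evaluation is infinite if and only if its forest has infinitely many nodes.
The definition covers the following familiar procedures.

\begin{enumerate}
\item If nothing is tabled, there is a single table, and the dotted edges lead
to the subsidiary trees for negative subgoals. Every generalized
SLDNF-derivation of \cite{SYYSY03} is the forest of such an evaluation, once
heads are added to its goals and any final failure or flounder mark is
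dropped.

\item SLG-resolution \cite{CW96} is obtained by ignoring its delayed literals.
Deleting $\neg A$ then stands both for the success of $\neg A$ and for its
delay. We allow two returns because an answer may be used first conditionally
and later unconditionally. Simplification and completion can be applied only
finitely often to a finite forest, so they need not be represented.

\item Always choosing $A'=A$ gives {\em variant tabling}. Other choices give
subsumptive tabling and subgoal abstraction \cite{TS86,RS14}.
\end{enumerate}

We need two relations on the nodes of a forest. The first records which
subgoal was introduced in order to solve which.

\begin{definition}[Derivations and ancestors]
A {\em derivation} is a path that starts at a root, follows tree edges and
links, and visits no node twice. On a derivation, every body literal of a node
other than the first has an {\em origin}. After a resolution step at $N$, the
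literals coming from the program clause have origin $N$. After a link or a
dotted edge leaving $N$, the single body literal has origin $N$. Every other
literal is an instance of a literal of the preceding node and keeps the origin
of that literal.

A node $N$ is an {\em ancestor} of $N'$ on the derivation if $N$ is reached
from $N'$ by passing, one or more times, to the origin of the selected
literal.
\end{definition}

When nothing is tabled, this agrees on positive subgoals with the ancestor
relation of \cite{SYYSY03}. The second relation records what was derived from
what.

\begin{definition}[Support]
Let $\prec$ be the least transitive relation such that $M\prec N$ whenever $M$
is the parent or the premise of $N$. If $M\prec N$, then $M$ {\em supports}
$N$. An answer $M'$ {\em uses} an answer $M$ if $M$ is the premise of a node
on the branch of $M'$.
\end{definition}

A node is supported only by nodes created before it. Hence $\prec$ is a strict
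partial order in which every node has finitely many predecessors. Answers have
no children, so on answers $\prec$ is the transitive closure of ``is used
by''.

An evaluation is {\em standard} if it selects left-most literals, uses variant
tabling, records every possible answer, returns each answer to a node at most
once, and treats untabled negative subgoals as in \cite{SYYSY03}. It must also
be {\em fair}: every step allowed by these conventions is eventually taken. We
use this term only for programs in which no negative subgoal depends on a
tabled predicate.

\begin{example}\label{ex-nat}
Let $n$ be tabled, and consider the top goal $\leftarrow n(Y)$ and the program
\[
P_1:\qquad n(0).\qquad\qquad n(s(X))\leftarrow n(X).
\]
A standard evaluation has one table. The root has the children $n(0)$ and
$n(s(X))\leftarrow n(X)$. The latter is linked back to the root and has the
infinitely many children $n(1),n(2),\dots$. The evaluation is infinite, but no
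derivation has more than three nodes. The recursion is visible in the support
relation, since $n(0)\prec n(1)\prec n(2)\prec\cdots$.
\end{example}

\begin{example}\label{ex-wide}
Let $p$ and $r$ be tabled, and consider the top goal $\leftarrow p(K,N)$ and
the program
\[
\begin{array}{ll}
P_2:\quad & p(0,0).\\
 & p(s(N),s(N))\leftarrow p(Z,N),\ eq(Z,0).\\
 & p(K,N)\leftarrow p(Z,K),\ eq(Z,0),\ r(K,N).\\
 & r(K,N)\leftarrow p(J,N),\ eq(J,s(K)).\\
 & eq(X,X).
\end{array}
\]
A standard evaluation has the top table, with answers $p(k,n)$ for $k\le n$,
and for each $k$ a table for $r(k,N)$, with answers $r(k,n)$ for $k<n$. All
links from the latter tables lead back to $N_0$, and all derivations are
finite. The answer $p(0,n)$ is used by $p(n+1,n+1)$ and by each $p(n,n')$ with
$n'>n$. For $k\geq 1$, the answer $p(k,n)$ is used only by $r(k-1,n)$, which
is used only by $p(k-1,n)$.

Any infinite sequence of answers, each used by the next, passes through
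infinitely many tables. Indeed, suppose that it avoids the tables for $r(k,N)$
with $k\geq m$. Then it contains no $p(k,n)$ with $k>m$, and hence no $p(0,n)$
with $n>m$. But it must reach infinitely many different answers of the form
$p(0,n)$, a contradiction.
\end{example}

\section{Characterizing an Infinite Generalized SLG-Forest}

In this section we determine exactly when a forest is infinite. We first
recall the comparison of atoms used in \cite{SYYSY03}.

\begin{definition}
The {\em symbol string} of a term or atom lists its symbols from left to
right, with every variable replaced by one new symbol $\mathcal X$. We write
$A\sqsubseteq B$ if the symbol string of $A$ is a subsequence of that of $B$.
We write $A\sqsubset B$ if $A\sqsubseteq B$ and $|A|<|B|$.
\end{definition}

For instance, $p(X,a)\sqsubseteq p(Y,a)\sqsubset p(f(Y),g(a))$. Atoms related
by $\sqsubseteq$ have the same predicate symbol.

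\begin{definition}[Loop goals and loop answers]
Let $N$ be an ancestor of $N'$ on a derivation, and let these nodes select
atoms $A$ and $A'$. Then $N'$ is a {\em loop goal} of $N$ if
$A\sqsubseteq A'$, and a {\em proper} loop goal if $A\sqsubset A'$.

Let $M$ and $M'$ be answers of the same table, with heads $B$ and $B'$. Then
$M'$ is a {\em loop answer} of $M$ if $M\prec M'$ and $B\sqsubset B'$.
\end{definition}

A {\em chain} of loop goals is a sequence of nodes on one derivation, each a
loop goal of the preceding one. Chains of proper loop goals and of loop
answers are defined likewise. In Example \ref{ex-wide}, the answers
$p(0,0),p(0,1),p(0,2),\dots$ form a chain of loop answers.

The next notion lets us look for a chain in a chosen region of the forest.

\begin{definition}
A {\em part} with root $R$ is a set $X$ of nodes that contains the root $R$,
contains every node that supports one of its nodes, and contains a derivation
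from $R$ to each of its nodes.
\end{definition}

The whole forest is a part with root $N_0$. We can now state the principal
result.

\begin{theorem}\label{main}
Consider any evaluation of $P\cup\{\leftarrow A_0\}$, and let $X$ be a part of
its forest with root $R$. Then $X$ is infinite if and only if it contains at
least one of the following:
\begin{enumerate}
\item[(a)] a derivation from $R$ with an infinite chain of loop goals, all of
which lie in one table and select untabled atoms;
\item[(b)] a derivation from $R$ with an infinite chain of proper loop goals,
all of which are roots;
\item[(c)] an infinite chain of loop answers in one table.
\end{enumerate}
\end{theorem}

As in \cite{SYYSY03}, the embeddings come from Higman's Lemma \cite{Hig52}:
every infinite sequence of strings over a finite alphabet has an infinite
subsequence in which each string is a subsequence of the next. We use it in
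the following form.

\begin{lemma}\label{higman}
Every infinite sequence of atoms has an infinite $\sqsubseteq$-increasing
subsequence. If no two of the atoms are variants, it has an infinite
$\sqsubset$-increasing subsequence.
\end{lemma}

\begin{proof}
The first claim is Higman's Lemma for symbol strings. If no two atoms are
variants, each size occurs finitely often, so we can pass to a further
subsequence of strictly increasing size.
\end{proof}

The next lemma handles infinite derivations. Its second case adapts the
argument of \cite{SYYSY03} to an arbitrary selection rule.

\begin{lemma}\label{deriv}
Every infinite derivation $D$ has a chain as in (a) or (b).
\end{lemma}

\begin{proof}
Suppose first that $D$ contains infinitely many roots. A root has only one
body literal, and $D$ leaves it by a resolution step. So every later literal
has its origin at that root or after it. By induction along $D$, the root is
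an ancestor of all later nodes that select a literal. The roots on $D$ are
distinct, so no two of their calls are variants. Lemma \ref{higman} gives (b).

Otherwise some tail of $D$ contains no root, and hence stays in one table.
Form a tree on the nodes of $D$ by placing each node other than the first
below the origin of its selected literal. A literal is selected at most once
on $D$, because the next edge or link removes it or leaves it behind. A node
is the origin of finitely many literals. Thus the tree is finitely branching,
and by K\"onig's Lemma it has an infinite branch. Each node of this branch is
an ancestor of the next.

A node selecting a negative literal can only be the origin of an atom, so
infinitely many nodes of the branch select atoms. Such a node is the origin of
a literal, so $D$ leaves it by a link or by a resolution step. In the tail
only the latter is possible, and the selected atom must be untabled. Lemma
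\ref{higman} gives (a).
\end{proof}

For answers we need a simple fact about partial orders. In a strict partial
order where every element has finitely many predecessors, the {\em rank} of an
element is the length of the longest increasing sequence that ends in it.

\begin{lemma}\label{rank}
If such an order is infinite and has no infinite increasing sequence, then
infinitely many of its elements have the same rank.
\end{lemma}

\begin{proof}
Suppose that each rank occurs finitely often. Place each element of rank $k+1$
below one of its predecessors of rank $k$, and place the elements of rank $1$
below a new vertex. The resulting tree is infinite and finitely branching. An
infinite branch gives an infinite increasing sequence.
\end{proof}

The following lemma is the main step. It takes the place of K\"onig's Lemma
for forests, whose nodes may have infinitely many children.

\begin{lemma}\label{key}
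An infinite part $X$ with root $R$ contains an infinite derivation from $R$,
or an infinite sequence $M_1\prec M_2\prec\cdots$ of answers of one table.
\end{lemma}

\begin{proof}
Assume that it contains neither. A {\em walk} follows edges and links within
$X$ and may repeat nodes. We first observe that
\begin{equation}\label{nowalk}
\text{no infinite walk from $R$ visits every node only finitely often.}
\end{equation}
From such a walk we would obtain an infinite derivation by starting at $R$ and
always moving to the node that follows the last occurrence of the current one.

Give each answer its rank in the order $\prec$ restricted to the answers of
its own table. A {\em layer} is an infinite subset of $X$ that consists of
answers of one table, all of the same rank.

{\em Claim 1. Some table has infinitely many answers in $X$.}
Resolution, call and negation steps give a node finitely many successors. A
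child in $X$ produced by a return step has its premise in $X$, and each answer
is returned to a given node at most twice. So if the claim failed, every node
would have finitely many successors in $X$. K\"onig's Lemma would then give an
infinite derivation from $R$ in $X$.

{\em Claim 2. For every infinite set $S\subseteq X$ of answers of a table $T$,
there is a layer in $T$ each member of which equals or supports a member of
$S$.}
Let $Y$ be the set of answers of $T$ that equal or support a member of $S$.
Then $Y\subseteq X$. It is downward closed among the answers of $T$, so ranks
in $Y$ agree with ranks in $T$. By assumption $Y$ has no infinite increasing
sequence. Now apply Lemma \ref{rank}.

{\em Claim 3. For every infinite set $S\subseteq X$ of answers of a table $T$,
some node $N\in X$ of $T$ is linked to a table that has infinitely many
answers each supporting a member of $S$.}
Call a node of $T$ {\em heavy} if its subtree contains infinitely many members
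of $S$. The root of $T$ is heavy, and all heavy nodes are in $X$. If every
heavy node had a heavy child, $T$ would have an infinite branch in $X$.
Preceded by a derivation from $R$ to the root of $T$, this would contradict
(\ref{nowalk}). So some heavy node $N$ has no heavy child. Then infinitely
many children of $N$ have a member of $S$ in their subtrees. A node with
infinitely many children gets them from return steps. Each answer is returned
to $N$ at most twice, so these children have infinitely many different
premises. The premises are answers of the table to which $N$ is linked, and
each supports a member of $S$. This proves the claim.

By Claims 1 and 2 there is a layer $S_0$ in some table $T_0$. Given a layer
$S_i$ in $T_i$, apply Claim 3 to it. The answers obtained lie in $X$, so
Claim 2 applies to them. This yields a layer $S_{i+1}$ in a table $T_{i+1}$
such that
\begin{enumerate}
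\item[(i)] some node of $T_i$ that belongs to $X$ is linked to $T_{i+1}$, and
\item[(ii)] every member of $S_{i+1}$ supports a member of $S_i$.
\end{enumerate}
Suppose that $T_i=T_j$ with $i<j$. By (ii) and transitivity, a member of $S_j$
supports a member of $S_i$. They are answers of the same table, so the rank of
$S_j$ is smaller than that of $S_i$. Ranks are positive integers. Hence each
table occurs only finitely often in $T_0,T_1,T_2,\dots$.

The root of each $T_i$ is in $X$. By (i), $X$ contains a nonempty finite walk
from the root of $T_i$ to the root of $T_{i+1}$, all of whose nodes except the
last lie in $T_i$. Concatenate these walks after a derivation from $R$ to the
root of $T_0$. The result is an infinite walk that visits every node only
finitely often, contrary to (\ref{nowalk}).
\end{proof}

These lemmas yield the theorem.

\begin{proof}[Proof of Theorem \ref{main}]
$(\Longleftarrow)$ Each of (a), (b) and (c) involves infinitely many nodes of
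$X$.

$(\Longrightarrow)$ Apply Lemma \ref{key}. If $X$ contains an infinite
derivation from $R$, then Lemma \ref{deriv} gives (a) or (b). Otherwise $X$
contains answers $M_1\prec M_2\prec\cdots$ of one table. No two of their heads
are variants. By Lemma \ref{higman} and the transitivity of $\prec$, some
infinite subsequence is a chain of loop answers.
\end{proof}

To recover \cite[Theorem 3.5]{SYYSY03}, table nothing and take an evaluation
that builds just the given generalized SLDNF-derivation. There is then one
root and no premise, so only (a) can occur.

None of the three alternatives can be omitted. The program $p\leftarrow p$
with $p$ untabled has only (a). The program $p(X)\leftarrow\neg p(f(X))$ of
\cite{SYYSY03}, with top goal $\leftarrow p(a)$ and variant tabling of $p$,
has only (b). Examples \ref{ex-nat} and \ref{ex-wide} have only (c).

\begin{remark}
Other choices of $X$ give more specific information. Let $T$ be a table with
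root $R$, and let $X$ consist of $R$, the answers of $T$, and all nodes that
support these answers. This is a part: if a node is reachable from $R$ within
$X$, then so is its parent, and so is its premise, through the link that
leaves the parent. Every answer has finite support. Thus $T$ has infinitely
many answers if and only if (a), (b) or (c) occurs among its answers and the
nodes supporting them.
\end{remark}

In \cite{SYYSY03} every subgoal carries a single list of ancestors. The
natural analogue here is to let each table inherit the list of the node that
created it. Call a link {\em creating} if the step that added it also created
its target, and call a derivation {\em direct} if it starts at $N_0$ and all
its links are creating. Exactly one direct derivation leads to each node.
However, Theorem \ref{main} becomes false if it is restricted to direct
derivations.

\begin{example}\label{ex-direct}
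Let $q$ be tabled, and consider the top goal $\leftarrow t$ and the program
\[
\begin{array}{ll}
P_3:\quad & t\leftarrow q(0,Y),\ q(s(s(Y)),Z).\\
 & q(X,X).\\
 & q(X,Y)\leftarrow q(s(X),Y).
\end{array}
\]
Let $Q_k$ be the table for $q(k,Y)$. The top table creates $Q_0$, and $Q_0$
creates $Q_1$. For each $k\geq 0$, postpone the link from $Q_{k+1}$ to
$Q_{k+2}$ until the top table has received the answer $q(0,k)$ and has created
$Q_{k+2}$ itself. This answer needs only the links from $Q_0$ up to $Q_k$. By
induction no step is postponed forever, so there is a standard evaluation with
this schedule, and it is infinite. Every direct derivation is finite and meets
at most three tables. The links between tables form no cycle, so there is no
loop answer.
\end{example}

Ancestor lists do suffice if the creation of a table also counts as a
dependency. Let $\prec^*$ be the least transitive relation that contains
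$\prec$ and places the source of each creating link before its target. It too
is a strict partial order in which every node has finitely many predecessors.

\begin{theorem}\label{direct}
A generalized SLG-forest is infinite if and only if (a) or (b) holds on a
direct derivation, or (c) holds with $\prec^*$ in place of $\prec$.
\end{theorem}

\begin{proof}
Only $(\Longrightarrow)$ needs proof. If some table has an infinite
$\prec^*$-increasing sequence of answers, Lemma \ref{higman} gives the last
alternative. Assume that none has. By Lemma \ref{deriv} it suffices to find an
infinite direct derivation.

Call a set of nodes {\em closed} if it is downward closed under $\prec^*$.
List all tables as $T_1,T_2,\dots$, with repetitions if necessary. We
construct infinite closed sets $E_0\supseteq E_1\supseteq\cdots$ such that
$E_k$ contains finitely many answers of $T_k$. Let $E_0$ be the whole forest.
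If $E_{k-1}$ contains finitely many answers of $T_k$, put $E_k=E_{k-1}$.
Otherwise order these answers by $\prec^*$. By Lemma \ref{rank} there is a
least $h$ for which the set $S$ of those of rank $h$ is infinite. Put
\[
E_k=\{N : N\prec^* M\text{ for some }M\in S\}.
\]
This is a closed subset of $E_{k-1}$. The answers of $T_k$ in it have rank
less than $h$, so they are finite in number. Every member of $S$ has its
parent in $E_k$, and also its premise if it has one. A finite set contains the
parents and premises of only finitely many nodes in this sense, so $E_k$ is
infinite.

Choose distinct nodes $N_k\in E_k$ for $k\geq 1$, and let $E$ be the least
closed set that contains them all. Each node of $E\setminus E_k$ equals or
precedes one of $N_1,\dots,N_{k-1}$, so $E\setminus E_k$ is finite. Hence
every table has finitely many answers in $E$. As in Claim 1 above, every node
has finitely many successors in $E$. Being closed, $E$ contains the direct
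derivation to each of its nodes. Since $E$ is infinite, K\"onig's Lemma gives
an infinite direct derivation.
\end{proof}

\begin{remark}
The relation $\sqsubseteq$ enters the proofs of Theorems \ref{main} and
\ref{direct} only through Lemma \ref{higman}. Both theorems therefore hold for
every well-quasi-order on atoms, for example homeomorphic embedding
\cite{SG95,Leu98}, with $\sqsubset$ again requiring an increase in size.
\end{remark}

\section{Characterizing Termination of General Logic Programs with Tabling}

A {\em strategy} assigns an evaluation to each atomic query. It thus fixes the
tabled predicates, the selection rule, the scheduling and the treatment of
negation.

\begin{definition}
Let $S_Q$ be a set of atomic queries. A program $P$ is {\em terminating} with
respect to $S_Q$ and a strategy if the evaluation of
$P\cup\{\leftarrow A\}$ is finite for every $A\in S_Q$.
\end{definition}

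Applying Theorem \ref{main} to whole forests gives the following extension of
\cite[Theorem 4.3]{SYYSY03}.

\begin{theorem}\label{term}
A general logic program is terminating with respect to $S_Q$ and a strategy if
and only if no forest for a query in $S_Q$ contains an infinite chain of type
(a), (b) or (c).
\end{theorem}

The first $r$ members of an infinite chain appear after finitely many steps,
together with the edges and links that relate them. So for any $r\geq 2$,
stopping at the first chain of length $r$ of one of the three types stops
every infinite evaluation. In general this check also stops some finite
evaluations.

Theorem \ref{main} also has a consequence for evaluation without tabling. A
chain of loop goals in \cite{SYYSY03} may reflect mere repetition or real
growth of terms. For positive programs we can say exactly when growth occurs.
Let $\rho$ and $\rho'$ be refutations of $\leftarrow A$. We say that $\rho$ is
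{\em nested} in $\rho'$ if, after its first step, $\rho'$ selects a variant of
$A$ and solves it with the sequence of clauses of $\rho$.

\begin{theorem}\label{size}
Let $P$ be positive, and consider the SLD-tree for $P\cup\{\leftarrow A_0\}$
under left-most selection. The selected atoms and their computed instances,
taken together, have unbounded size if and only if
\begin{enumerate}
\item[(i)] some derivation has an infinite chain of proper loop goals, or
\item[(ii)] some selected atom has refutations $\rho_1,\rho_2,\dots$, each
nested in the next, whose computed instances are $\sqsubset$-increasing.
\end{enumerate}
\end{theorem}

\begin{proof}
$(\Longleftarrow)$ Sizes increase strictly along $\sqsubset$.

$(\Longrightarrow)$ Table every predicate and take a standard evaluation. Up
to renaming, its calls are the atoms selected in the SLD-tree, and the answers
of each table are the computed instances of its call (see \cite{TS86} and
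\cite[Sections 3 and 4]{VDS01}). So the forest is infinite. No atom is
untabled, so Theorem \ref{main} gives (b) or (c).

We unfold the branch of each node into an SLD-derivation from the call of its
table, by induction on the time of creation. Resolution steps are copied. A
return step is replaced by the unfolded branch of its premise. This is
possible because the selected atom is a variant of the call of the premise's
table, and the left-most rule solves it independently of the rest of the goal.
The resultant of the unfolded branch is a variant of the label of the node.

In particular, each answer unfolds into a refutation that computes its head.
If $M\prec M'$ are answers of one table, the refutation of $M$ is nested in
that of $M'$. Thus (c) gives (ii). A derivation in the forest is unfolded table
by table, since at each link the selected atom is a variant of the next call.
The resulting SLD-derivation selects variants of the calls of the successive
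roots, each an ancestor of the next. Thus (b) gives (i).
\end{proof}

We next describe a class of programs for which chains of length two are
decisive. In these programs a state is passed into and out of each tabled
call, and a clause may keep local data across its calls. The operations on
states are defined by untabled general logic programs.

\begin{definition}[Strictly monotone programs]\label{mono}
Let $U$ and $V$ be sets of ground terms, the {\em states} and the {\em local
values}. Let $c\in V$, and let $\trianglelefteq$ be a reflexive relation on
$V$. A program is {\em strictly monotone} with respect to these data if the
following conditions hold.
\begin{enumerate}
\item Every tabled predicate is binary, and its clauses have the form
\[
\begin{array}{rl}
p(Y_0,X_{n+1})\leftarrow & e_0(c,Y_0,Z_1,X_1),\ p_1(X_1,Y_1),\
 e_1(Z_1,Y_1,Z_2,X_2),\ \dots,\\
 & p_n(X_n,Y_n),\ e_n(Z_n,Y_n,Z_{n+1},X_{n+1}),
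\end{array}
\]
where $n\geq 0$, the variables with different names are distinct, the $p_i$
are tabled, and the $e_i$ are untabled. We call the $e_i$ {\em basic}. No
clause for an untabled predicate mentions a tabled one.

\item For each basic $e$, each $z\in V$ and each $y\in U$, the generalized
SLDNF-tree for $\leftarrow e(z,y,Z,X)$ is finite and does not flounder. Its
computed instances have the form $e(z,y,w,x)$ with $w\in V$ and $x\in U$. For
these we write $(z,y)\to_e(w,x)$.

\item If $(z,y)\to_e(w,x)$, $z\trianglelefteq z'$ and $y\sqsubset y'\in U$,
then $(z',y')\to_e(w',x')$ for some $w'$ and $x'$ with $w\trianglelefteq w'$
and $x\sqsubset x'$.
\end{enumerate}
\end{definition}

\begin{example}
Let $U=V$ be the set of lists over two constants $a$ and $b$, and let
$\trianglelefteq$ be $\sqsubseteq$, which is the subsequence order on such
lists. Condition 3 holds for adding an element at either end of the state,
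deleting any one occurrence of a given element, reversing the state, and
replacing every $a$ by $b$. It holds for saving a copy of the state as the
local value, and for appending the local value to the state. It also holds for
the negative test that the state is not sorted.
\end{example}

\begin{theorem}\label{finite}
Let $P$ be strictly monotone, $p$ a tabled predicate and $u$ a state. A
standard evaluation of $P\cup\{\leftarrow p(u,Y)\}$ is infinite if and only if
some root is a proper loop goal of another root, or some answer is a loop
answer of another answer. Termination of such evaluations does not depend on
the scheduling, and one algorithm decides it for all strictly monotone
programs.
\end{theorem}

For the proof we describe the forest in terms of runs. A {\em run} from a
state $u$ of a clause as in Definition \ref{mono} consists of values
$z_i,x_i,y_i$ such that
\[
(z_0,y_0)=(c,u),\qquad
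(z_i,y_i)\to_{e_i}(z_{i+1},x_{i+1})\ \ (0\le i\le n),\qquad
(x_i,y_i)\in R_{p_i}\ \ (1\le i\le n).
\]
Its {\em result} is $x_{n+1}$. Here the $R_p$ are the least relations such
that $(u,v)\in R_p$ whenever a clause for $p$ has a run from $u$ with result
$v$. A {\em partial run} satisfies these conditions up to some $x_i$ with
$1\le i\le n$ and stops there.

Write $(p,u)\triangleright(q,x)$ if a partial run from $u$ of a clause for $p$
stops at an $i$ with $(p_i,x_i)=(q,x)$. Write $(q,x,y)\leadsto(p,u,v)$ if a
run from $u$ of a clause for $p$ has result $v$ and has
$(p_i,x_i,y_i)=(q,x,y)$ for some $i$.

\begin{lemma}\label{shape}
In the forest of Theorem \ref{finite}, every call has the form $q(x,Y)$ with
$x\in U$, and no table has an infinite branch. Moreover:
\begin{enumerate}
\item the answers of the table for $q(x,Y)$ are the atoms $q(x,y)$ with
$(x,y)\in R_q$;
\item this table is linked to a table for $q'(x',Y)$ if and only if
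$(q,x)\triangleright(q',x')$;
\item if an answer $q(x,y)$ uses an answer $q'(x',y')$, then
$(q',x',y')\leadsto(q,x,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on the steps of the evaluation, each branch begins with a clause
for a tabled predicate and binds its variables from left to right as in a run.
Each basic atom is handled by a finite tree, and each tabled atom by one
return step. This gives the form of the calls, the absence of infinite
branches, and item 3. It also shows that every answer and every link is of the
stated kind.

Conversely, we show that if $(x,y)\in R_q$ and a table for $q(x,Y)$ exists,
then $q(x,y)$ is one of its answers. Use induction on the stage at which
$(x,y)$ enters $R_q$, and take a run that witnesses this. By fairness, the
evaluation follows each basic step of the run and makes each of its calls. By
the induction hypothesis the required answer to that call appears, and by
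fairness it is returned. This proves item 1. The same argument for a partial
run proves item 2.
\end{proof}

\begin{lemma}\label{raise}
In a strictly monotone program the following hold for all states.
\begin{enumerate}
\item If $(u,v)\in R_p$ and $u\sqsubset u'$, then $(u',v')\in R_p$ for some
$v'$ with $v\sqsubset v'$.
\item If $(p,u)\triangleright(q,x)$ and $u\sqsubset u'$, then
$(p,u')\triangleright(q,x')$ for some $x'$ with $x\sqsubset x'$.
\item If $(q,x,y)\leadsto(p,u,v)$, $(x,y')\in R_q$ and $y\sqsubset y'$, then
$(q,x,y')\leadsto(p,u,v')$ for some $v'$ with $v\sqsubset v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a run or partial run, and suppose that $z_i\trianglelefteq z_i'$ and
$y_i\sqsubset y_i'$. Condition 3 of Definition \ref{mono} gives
$(z_i',y_i')\to_{e_i}(z_{i+1}',x_{i+1}')$ with
$z_{i+1}\trianglelefteq z_{i+1}'$ and $x_{i+1}\sqsubset x_{i+1}'$. If the run
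continues and item 1 holds for the pair $(x_{i+1},y_{i+1})$, we obtain
$(x_{i+1}',y_{i+1}')\in R_{p_{i+1}}$ with $y_{i+1}\sqsubset y_{i+1}'$. In this
way the increase is carried to the end of the run.

Item 1 follows by induction on the stage at which $(u,v)$ enters $R_p$,
starting the construction with $(z_0',y_0')=(c,u')$. The same start gives item
2. For item 3, keep the run unchanged up to the relevant $x_i$, and start with
$(z_i',y_i')=(z_i,y')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
$(\Longrightarrow)$ No table has an infinite branch, so Theorem \ref{main}
gives a chain of type (b) or (c). Take its first two members.

$(\Longleftarrow)$ Removing a common prefix or suffix from two strings does
not affect whether one is a subsequence of the other. So
$q(x,Y)\sqsubset q(x',Y)$ means $x\sqsubset x'$, and
$q(x,y)\sqsubset q(x,y')$ means $y\sqsubset y'$. Below, a superscript $+$
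denotes transitive closure.

Suppose that the root for $q(x_1,Y)$ is a proper loop goal of the root for
$q(x_0,Y)$. By Lemma \ref{shape}, $(q,x_0)\triangleright^+(q,x_1)$ with
$x_0\sqsubset x_1$. Apply Lemma \ref{raise}(2) to each step of this sequence,
beginning with $x_1$ in place of $x_0$. This gives
$(q,x_1)\triangleright^+(q,x_2)$ with $x_1\sqsubset x_2$. Repeating the
argument yields $x_0\sqsubset x_1\sqsubset x_2\sqsubset\cdots$. By Lemma
\ref{shape}(2), each $q(x_k,Y)$ has a table, so the forest is infinite.

Suppose instead that $q(x,y_1)$ is a loop answer of $q(x,y_0)$. By Lemma
\ref{shape}, $(q,x,y_0)\leadsto^+(q,x,y_1)$ and $(x,y_1)\in R_q$, with
$y_0\sqsubset y_1$. Apply Lemma \ref{raise}(3) to each step, beginning with
$y_1$ in place of $y_0$. This gives $(q,x,y_1)\leadsto^+(q,x,y_2)$ with
$(x,y_2)\in R_q$ and $y_1\sqsubset y_2$. Repeating the argument and using
Lemma \ref{shape}(1), we find infinitely many answers in the table for
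$q(x,Y)$.

By Lemma \ref{shape}, the calls and their answers do not depend on the
scheduling. Since no table has an infinite branch, the forest is finite
exactly when there are finitely many calls and answers. To decide termination,
run a standard evaluation, and after each step search the finite forest built
so far for one of the two pairs. Report non-termination if one is found, and
termination if no step remains. By the equivalence just proved, this procedure
halts with the correct report.
\end{proof}

\begin{remark}\label{limits}
Strictness is essential for decidability. Suppose that condition 3 of
Definition \ref{mono} is required only with $\sqsubseteq$ in place of
$\sqsubset$. On terms $m(k_1,\dots,k_d)$ with numerals as arguments,
$\sqsubseteq$ is the componentwise order, so the step relation of a Petri net
with resets is then an admissible basic predicate. Take it as $e_0$ in a
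single clause with $n=1$ and $p_1=p$. The tables correspond to the reachable
markings, and whether there are finitely many of these is undecidable
\cite{DFS98}.

Even for strictly monotone programs, it is undecidable whether a query has an
answer. Schmitz and Zetzsche \cite{SZ19} proved that control-state reachability
is undecidable for pushdown automata with one counter that can be incremented,
decremented and reset. Represent control state $f$ and counter value $i$ by a
term $f(i,j)$, and let a reset replace $(i,j)$ by $(0,i+j)$. All counter
operations then satisfy condition 3. Use one tabled predicate for each stack
symbol, describing the runs that pop it. Let the target control state pop
every symbol, and let it alone pop a new bottom symbol. The query for the
bottom symbol has an answer exactly when the target is reachable.
\end{remark}

\section{Related Work}

The closest work is that of Shen et al.\ \cite{SYYSY03}, from which we take
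symbol strings, loop goals, the dotted edges for negation and the use of
Higman's Lemma. Shen, De Schreye and Voets \cite{SDV09} base a loop check on
finite chains of loop goals, and the check described after Theorem \ref{term}
is its analogue for tabling. Comparing a subgoal with its ancestors is also
standard in partial deduction; see Bruynooghe, De Schreye and Martens
\cite{BDM92}, Bol \cite{Bol93} and Leuschel \cite{Leu98}. These methods
examine subgoals along a derivation. By Example \ref{ex-nat}, no choice of
ordering makes infinite chains along derivations characterize infinite tabled
evaluations. Payet and Mesnard \cite{PM06} and Payet \cite{Pay25} give
sufficient conditions for non-termination without tabling.

For positive programs with variant tabling and left-most selection, Decorte et
al.\ \cite{DDLMS98} and Verbaeten, De Schreye and Sagonas \cite{VDS01}
distinguish infinite branches, infinitely many calls and infinitely many
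answers, and exclude them by level mappings. This division differs from that
of Theorem \ref{main}. Example \ref{ex-wide} has infinitely many calls but no
infinite chain of loop goals, and Example \ref{ex-direct} has tables with
infinitely many answers but no loop answer. Riguzzi and Swift \cite{RS14}
characterize declaratively the programs on which SLG-resolution with subgoal
abstraction terminates. Liang and Kifer \cite{LK13} analyze execution logs of
tabling engines with subgoal abstraction to find the calls that are likely
causes of non-termination, and they use the flow of answers between tables for
this purpose. Theorem \ref{main} needs neither subgoal abstraction nor any
bound on the number of tables.

The pumping argument in Theorem \ref{finite} goes back to Karp and Miller
\cite{KM69} and to strictly monotone well-structured systems \cite{FS01}.
Leroux, Praveen and Sutre \cite{LPS14} decide, for well-structured pushdown
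systems, finiteness of the set of reachable configurations including the
stack. Tabled termination is a different question, since it allows unbounded
recursion depth. The two pairs in Theorem \ref{finite} correspond to the
certificates with which Leroux, Sutre and Totzke \cite{LST15} characterize
counter-unboundedness of one-dimensional pushdown vector addition systems.
Guttenberg, Keskin and Meyer \cite[Section 4.5]{GKM25} obtain growing outputs
for a fixed input by K\"onig's Lemma, in a situation with finitely many
inputs. Lemma \ref{key} removes that finiteness assumption, and Example
\ref{ex-wide} shows that one cannot simply restrict attention to finitely many
tables.

Pushdown vector addition systems can be written as strictly monotone programs.
We claim no novelty for this special case, where even reachability is
decidable \cite{GKM25}. Theorem \ref{finite} also allows structured states,
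unbounded local data and arbitrary basic operations satisfying Definition
\ref{mono}. In that generality reachability is undecidable, by Remark
\ref{limits}.

\section{Conclusions and Future Work}

We have extended the dynamic characterization of \cite{SYYSY03} to finite
general logic programs with tabling and concrete atomic queries. Every
infinite evaluation contains an infinite chain of loop goals on one derivation
or of loop answers in one table. The derivation can be required to follow the
creation of tables if creation also counts as a dependency between answers,
and this proviso cannot be dropped. For standard evaluations of strictly
monotone programs with ground inputs, chains of length two decide termination.

Several questions remain. Outside the strictly monotone class, a finite chain
in general only suggests non-termination, and experiments are needed to learn
which chain lengths give useful predictions. The algorithm of Theorem
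\ref{finite} assumes strict monotonicity, so syntactic criteria for this
property would be helpful. It would also be of interest to combine loop
answers with the moded queries of \cite{SDV09}.

\end{document}
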